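# The Exact Large-Update Exponent of a Parameterized Kernel Function for Convex Quadratic Programs with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

ABSTRACT: For a fixed kernel parameter $p>0$, Boudjellal, Roumili and Benterki solve convex quadratic programs in $O\big(n^{\frac{p+3}{2(p+2)}}\log\frac n\varepsilon\big)$ large-update iterations. We determine how far the choice of step size can lower this exponent when the only constraints are $x\ge0$ and the Hessian has condition number at most a fixed $\kappa>1$. Among damped steps, the optimal exponent is
$$E=\Big(\frac{2(p+2)}{p+3}+\frac4\pi\arctan\frac1{\sqrt\kappa}\Big)^{-1}.$$
A step is damped if, to first order, it raises no product $x_iz_i$ by more than a constant factor. This includes every step size analyzed by those authors. For each $\gamma>E$, an explicit damped step gives $O(n^\gamma\log\frac n\varepsilon)$ iterations. For each $\gamma<E$, we construct problems on which every choice of damped steps needs more than $n^\gamma$ iterations.

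Key Words: Convex quadratic programming, Large-update methods, Kernel function, Condition number, Lower bound.

**Contents**

1. Introduction
2. Preliminaries
3. A seminorm and its properties
4. Analysis of the algorithm with a new step size
5. Iteration bound
6. A family of hard problems
7. Numerical values of the exponent
8. Conclusion

## 1. Introduction

Convex quadratic programs (CQP) with nonnegative variables arise in least squares fitting, contact mechanics and control. Large-update interior point methods (IPMs) solve them by reducing the barrier parameter by a constant factor and then taking Newton steps. A kernel function fixes the direction of these steps, and its barrier degree $q$ governs the known iteration bounds.

In 2002, Peng et al. [13] obtained the exponent $\frac{q+1}{2q}$ for linear optimization (LO). Bai et al. [3] extended the analysis to a large class of kernels. Taking $q$ of order $\log n$ gives $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ with a different direction.

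In 2022, Boudjellal et al. [5] treated CQP with the kernel
$$\psi(t)=t^2-t+\frac{t^{-(p+1)}-1}{p+1},\qquad p>0. \tag{1.1}$$
Its barrier degree is $q=p+2$, and their exponent is again $\frac{q+1}{2q}$. Their analysis uses the Hessian $Q$ only through its semidefiniteness, and they conclude that CQP yields the same bounds as LO [5, Remark 5.2]. Yet their two largest quadratic test problems have well-conditioned Hessians. This suggests asking what the same algorithm can gain from $Q$.

In 2025, Vladu [17] went below $\sqrt n$ for nonnegatively constrained CQP, with $\tilde O(n^{1/3})$ predictor-corrector iterations when $Q$ is an M-matrix. For lower bounds in LO, Todd and Ye [16] showed that reducing the duality gap by a constant factor can take $\Omega(n^{1/3})$ iterations. Mut and Terlaky [11] came arbitrarily close to the exponent $\frac12$ for a predictor-corrector method. The exponential bounds of Allamigeon et al. [2] need an enormous reduction of the gap.

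In this paper the only constraints are $x\ge0$, and $Q$ has condition number at most $\kappa$. For fixed $q\ge1$ and $\kappa>1$, put
$$\beta_\kappa=\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad E(q,\kappa)=\frac1{2\big(\frac q{q+1}+\beta_\kappa\big)}. \tag{1.2}$$
We prove that $E(q,\kappa)$ is the optimal exponent of the large-update algorithm among damped steps (Definition 2.2). The upper bound is Theorem 5.1 and the lower bound is Theorem 6.5. For the kernel (1.1) and damped steps, this has three consequences.

- The exponent of [5] can be lowered for every finite $\kappa$.
- It cannot be lowered over all CQP, because $E(q,\kappa)\to\frac{q+1}{2q}$ as $\kappa\to\infty$.
- The optimal exponent is below $\frac12$ exactly when $\kappa<\cot^2\frac{\pi}{2(p+3)}$.

We know of no published bound of this kind in terms of $\kappa$. The lower bound does not cover undamped steps, which an exact line search may take.

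The upper bound measures the smoothness of the polygon formed by the iterates. Counting steps by an integral along a path goes back to Sonnevend et al. [14]. The lower bound folds one moving quantity repeatedly, an idea familiar from Klee and Minty [9] and Telgarsky [15]. Here the folds must be well conditioned, and they must work away from the central path.

Section 2 recalls the algorithm, and Section 3 proves the analytic inequalities. Sections 4 and 5 give the upper bound and Section 6 the lower bound. Section 7 tabulates the exponent, and Section 8 concludes.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_r$ for the $\ell_r$ norm. Products, quotients and functions of vectors are componentwise. The letter $C$ denotes positive constants that may depend on the fixed parameters, but not on $n$, $\varepsilon$ or the problem data.

## 2. Preliminaries

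### 2.1. The central path

We consider
$$\min\{c^Tx+\tfrac12x^TQx:\ x\ge0\},\tag{P}$$
where $Q$ is symmetric positive definite with condition number at most $\kappa$. This is the problem of [5] without equality constraints. Such constraints would make $\kappa$ uninformative, since LO is a limit of problems with $Q=tI$.

The dual slack is $z=Qx+c$ and the duality gap is $x^Tz$. The $\mu$-center is the positive feasible pair with $xz=\mu e$.

For a square matrix $M$, call $W=(I+M)^{-1}(I-M)$ its Cayley transform. Put $u=\frac{x-z}2$ and $s=\frac{x+z}2$. As in the modulus method [4], the conditions $z=Mx+c$, $x,z\ge0$ and $xz=\sigma^2$ are equivalent to
$$u=Ws+u^0,\qquad s=\sqrt{u^2+\sigma^2},\tag{2.1}$$
where $u^0=-(I+M)^{-1}c$. We call $\sigma\ge0$ the vector of *weights*.

**Lemma 2.1.** *If $\|W\|\le\rho<1$, then each $\sigma\ge0$ determines exactly one pair $(x,z)$. This pair is Lipschitz in $\sigma$, with a constant depending only on $\rho$.*

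*Proof.* The map $u\mapsto W\sqrt{u^2+\sigma^2}+u^0$ is $\rho$-Lipschitz in $u$ and in $\sigma$. Apply the contraction principle. □

The algorithm below is invariant under $(x,z)\mapsto(tx,z/t)$. So we may assume that the spectrum of $Q$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Equivalently, its Cayley transform has norm at most
$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\Big(\frac\pi4-\frac{\pi\beta_\kappa}2\Big).$$

### 2.2. Kernel functions and search directions

We allow any $C^2$ kernel with $\psi(1)=\psi'(1)=0$ and
$$c_1(1+t^{-q-1})\le\psi''(t)\le c_2(1+t^{-q-1})\qquad(t>0),\tag{2.2}$$
where $q\ge1$ and $c_1,c_2>0$. This is the growth condition of [13]. It holds for (1.1) with $q=p+2$, and for the logarithmic kernel with $q=1$. Integration gives, for some $c_3>0$,
$$|\psi'(t)|\le C(t+t^{-q}),\qquad \frac{c_1}2(t-1)^2\le\psi(t)\le\frac{\psi'(t)^2}{2c_1},$$
$$-\psi'(t)\ge2c_3t^{-q}\quad(t\le\tfrac12),\qquad \psi'(t)\ge c_1(t-1),\ \ \psi(t)\le c_2(t-1)^2\quad(t\ge1).$$

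Let $v=\sqrt{xz/\mu}$ and $\Phi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of
$$\Delta z=Q\Delta x,\qquad z\Delta x+x\Delta z=-\mu v\psi'(v).\tag{2.3}$$
With $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$, put
$$g=\frac{d_x+d_z}2=-\frac{\psi'(v)}2,\qquad h=\frac{d_x-d_z}2.$$
A step of length $t$ leads to
$$x(t)=x\,\frac{v+tg+th}v,\qquad z(t)=z\,\frac{v+tg-th}v,\qquad v(t)^2=(v+tg)^2-t^2h^2.\tag{2.4}$$

### 2.3. The generic large-update algorithm

Fix $\theta\in(0,1)$ and $\tau_0>0$, and let $\tau=\tau_0n$.

> Start at the $1$-center, with $\mu=1$.
> While $n\mu\ge\varepsilon$ (outer iteration):
> - replace $\mu$ by $(1-\theta)\mu$;
> - while $\Phi(v)>\tau$ (inner iteration), solve (2.3), choose $\alpha>0$, and replace $(x,z)$ by $(x+\alpha\Delta x,\ z+\alpha\Delta z)$.

We count inner iterations, which we also call steps.

**Definition 2.2.** A step is *$K$-damped* if the new point is positive and $\alpha(d_x+d_z)\le Kv$. The inequality says that $\alpha(z\Delta x+x\Delta z)\le Kxz$.

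The steps analyzed in [5], including the default step, satisfy inequality (4.4) there. That inequality requires $\alpha\|d_x+d_z\|<v_{\min}$, so these steps are $1$-damped. In a method that keeps $v_{\min}$ above a positive constant, all steps with $\alpha\le1$ are $K$-damped for a constant $K$.

## 3. A seminorm and its properties

Fix $0<\beta<\frac12$. For a bounded, compactly supported, possibly vector-valued function $\phi$ on $\mathbb R$, define
$$|\phi|_\beta^2=c_\beta\iint\frac{\|\phi(t)-\phi(r)\|^2}{|t-r|^{1+2\beta}}\,dt\,dr=\frac1{2\pi}\int|\xi|^{2\beta}\|\hat\phi(\xi)\|^2d\xi,\qquad c_\beta=\frac{\Gamma(1+2\beta)\sin\pi\beta}{2\pi}.$$
Let $\mathcal C$ be the class of continuous, piecewise $C^2$ functions whose derivative has compact support. For $f\in\mathcal C$ put $[f]=|f'|_\beta$, and write $\langle\cdot,\cdot\rangle$ for the associated bilinear form. The first lemma shows that $[f]$ is finite.

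**Lemma 3.1.** *Let $\phi$ vanish outside $[0,T]$, and divide $[0,T]$ into $L$ intervals $I_j$. Suppose that inside each $I_j$ we have $\|\phi\|\le G$ and $\phi$ has Lipschitz constant $G/|I_j|$. Then $|\phi|_\beta^2\le CG^2T^{1-2\beta}L^{2\beta}$.*

*Proof.* Pairs $t,r\in I_j$ contribute at most $CG^2|I_j|^{1-2\beta}$. So do pairs with $t\in I_j$ and $r\notin I_j$, because $2\beta<1$. Sum over $j$ and use Hölder's inequality. □

The next lemma is a variant of Glaeser's inequality [7].

**Lemma 3.2.** *If $f\in\mathcal C$ is positive, then $\int f^2|f'/f|^{2+2\beta}\,dt\le C[f]^2$.*

*Proof.* Let $\Theta(t)^2=\int|f'(t+r)-f'(t)|^2|r|^{-1-2\beta}dr$. Suppose that $f'(t)\ne0$, and move the distance $R=2f(t)/|f'(t)|$ from $t$ in the direction of descent. Positivity and the Cauchy–Schwarz inequality give
$$0<f(t)-R|f'(t)|+\Theta(t)R^{1+\beta}.$$
Hence $f^2|f'/f|^{2+2\beta}\le8\Theta^2$. Integrate over $t$. □

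Bourdaud and Meyer [6] and Oswald [12] proved that $f\mapsto|f|$ is bounded on the Sobolev space $H^{1+\beta}$. We need an explicit constant.

**Lemma 3.3.** *If a scalar function $f\in\mathcal C$ has finitely many zeros, then $\big[\,|f|\,\big]\le\tan(\frac\pi4+\frac{\pi\beta}2)\,[f]$.*

*Proof.* We may assume that $f$ has a zero. Put $a=\beta+\frac12$ and $\lambda=\sin\pi\beta$. Let $I$ range over the components of $\{f\ne0\}$, and set $f_I=|f|1_I$.

For $I=(t_1,t_2)$ and $t\in\mathbb R$, define $d_I(t)=|t-t_1||t-t_2|/(t_2-t_1)$. If $I$ is a half-line, let $d_I$ be the distance to its endpoint. For bounded $I$, the map $\varphi(t)=(t-t_1)/(t_2-t)$ sends $I$ onto $(0,\infty)$ and satisfies
$$|\varphi|/\varphi'=d_I,\qquad |\varphi(t)-\varphi(r)|^2=\varphi'(t)\varphi'(r)|t-r|^2.\tag{3.1}$$

*Diagonal terms.* We claim that
$$[f_I]^2\ge\frac{\Gamma(a+1)^2}{\pi}\int_If_I^2\,d_I^{-2a-1}.\tag{3.2}$$
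It suffices to prove this for $w\in C_c^\infty(I)$ in place of $f_I$. Indeed, we can approximate $f_I$ by shrinking its support, cutting it off at infinity and mollifying, and then apply Fatou's lemma. A cutoff at distance $R$ has seminorm $O(R^{-a})$.

First let $I=(0,\infty)$, and let $F$ be the Riemann–Liouville derivative of $w$ of order $1+\beta$. Then $\|F\|_{L^2}=[w]$ and
$$t^{-1-\beta}w(t)=\frac1{\Gamma(1+\beta)}\int_0^1(1-y)^\beta F(ty)\,dy.$$
Minkowski's inequality bounds the $L^2$ norm of the right side by $\sqrt\pi\,[w]/\Gamma(a+1)$. This is (3.2), a classical inequality [8, Theorem 329].

For bounded $I$, define $\tilde w$ by $\tilde w(\varphi(t))=\varphi'(t)^aw(t)$. By (3.1), the right side of (3.2) is the same for $w$ and $\tilde w$. So is $\int|\xi|^{2a+1}|\hat w|^2d\xi$, for the following reason. When $-1<a<-\frac12$, this integral is a constant multiple of $\iint w(t)w(r)|t-r|^{-2a-2}$, which is invariant by (3.1). The identity extends to all $a>-1$ by analyticity. This proves (3.2).

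*Cross terms.* For $I\ne J$, two integrations by parts give the formula used in [10]:
$$\langle f_I,f_J\rangle=-2c_\beta\iint\frac{f_I'(t)f_J'(r)}{|t-r|^{2a}}=\frac{\lambda\Gamma(2a+2)}\pi\iint\frac{f_I(t)f_J(r)}{|t-r|^{2a+2}}\ge0.$$
For $t\in I$ and $r\in J$, we use
$$2f_I(t)f_J(r)\le f_I(t)^2\frac{d_J(r)^a}{d_I(t)^a}+f_J(r)^2\frac{d_I(t)^a}{d_J(r)^a},\qquad d_J(r)\le\operatorname{dist}(r,I)\le d_I(r).$$
We also have
$$\int_{\mathbb R\setminus I}\frac{d_I(r)^a\,dr}{|t-r|^{2a+2}}=\frac{\Gamma(a+1)^2}{\Gamma(2a+2)}\,d_I(t)^{-a-1}.$$
For a half-line this is a beta integral, and (3.1) reduces the bounded case to it.

Put $D=\sum_I[f_I]^2$ and $X=\sum_{I\ne J}\langle f_I,f_J\rangle$. The last three displays and (3.2) give $X\le\lambda D$. Hence $\big[\,|f|\,\big]^2=D+X\le(1+\lambda)D$, while $[f]^2\ge D-X\ge(1-\lambda)D$. Finally, $\frac{1+\lambda}{1-\lambda}=\tan^2(\frac\pi4+\frac{\pi\beta}2)$. □

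**Lemma 3.4.** *Let $\beta<\beta_\kappa$. Let $(x(t),z(t))$ be a positive feasible polygonal path of (P) with finitely many segments, constant outside a bounded time interval. Then $[x]+[z]\le C[\sigma]$, where $\sigma=\sqrt{xz}$.*

*Proof.* The probability measure $\varpi(dy)=\frac12(1+y^2)^{-3/2}dy$ satisfies $\int|y|\,\varpi(dy)=1$ and
$$s_i=\sqrt{u_i^2+\sigma_i^2}=\int|u_i-y\sigma_i|\,\varpi(dy).$$
The ratio $u_i/\sigma_i$ is analytic on each segment. So $u_i-y\sigma_i$ has finitely many zeros for all but finitely many $y$.

Lemma 3.3 and Minkowski's inequality give $[s]\le\tan(\frac\pi4+\frac{\pi\beta}2)([u]+[\sigma])$. By (2.1), $[u]\le\rho_\kappa[s]$. Since $\beta<\beta_\kappa$, we have $\rho_\kappa\tan(\frac\pi4+\frac{\pi\beta}2)<1$. Therefore $[u]+[s]\le C[\sigma]$. □

## 4. Analysis of the algorithm with a new step size

Fix $\gamma$ with $E(q,\kappa)<\gamma<\frac{q+1}{2q}$, and put
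$$\beta=\frac1{2\gamma}-\frac q{q+1}\in(0,\beta_\kappa),\qquad N=n^\gamma,\qquad \nu=N^{-\frac1{q+1}},\qquad G=\nu^{-q}=\nu N.$$
Then $GN^\beta=\sqrt n$. We use the step size
$$\alpha=\frac{c_0}{N+H/G},\qquad H=\big\|h^2/v\big\|_{3/2},\tag{4.1}$$
where $c_0>0$ is a small constant depending only on $\psi$. Throughout this section $n$ is large.

### 4.1. Control of the small components

**Lemma 4.1.** *All steps are $1$-damped and satisfy $\alpha(|g|+|h|)\le v/4$. At every iterate,*
$$v\ge\nu e,\qquad\sum_{i:\,v_i\le1/4}g_i^2\le CG^2.$$

*Proof.* Suppose that $v\ge\nu e$. Then $|g|\le CNv$. Also $\alpha N\le c_0$ and $\alpha H\le c_0G$, so
$$\alpha^2h_i^2\le\alpha c_0Gv_i\le c_0^2\nu v_i\le c_0^2v_i^2.$$
For small $c_0$ this gives $\alpha(|g|+|h|)\le v/4$, and the step is $1$-damped. By (2.4),
$$\dot v(0)=g,\qquad 0\le-\ddot v(t)=h^2v^2/v(t)^3\le3h^2/v.\tag{4.2}$$
Therefore the new vector is
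$$v^+=v+\alpha g-\alpha\xi,\qquad\|\xi\|_{3/2}\le2c_0G.\tag{4.3}$$

On $[\nu,\infty)$ we have $\psi''\le2c_2N$, so $t\mapsto t-\frac\alpha2\psi'(t)$ is increasing there. Thus $v_i^+\ge\nu+\alpha(c_3-2c_0)G\ge\nu$. Updates of $\mu$ only increase $v$, so $v\ge\nu e$ throughout.

For $y\in[\nu,\frac12]$, let $F_y=\|(ye-v)_+\|_{3/2}$. If $v_i\ge y$, then $v_i+\alpha g_i\ge y$. If $v_i<y$, then $g_i\ge c_3y^{-q}$. Hence
$$F_y^+\le(1-c_3\alpha y^{-q-1})F_y+2c_0\alpha G.$$
Initially $F_y=0$, and updates of $\mu$ do not increase it. By induction, $F_y\le CGy^{q+1}$.

So at most $C(Gy^q)^{3/2}$ components lie in $(y/4,y/2]$, and each has $g_i^2\le Cy^{-2q}$. Summing over dyadic $y\in[\nu,\frac12]$ gives at most $CG^{3/2}\nu^{-q/2}=CG^2$. □

### 4.2. Decrease of the barrier function

**Lemma 4.2.** *Within one outer iteration, $\|v\|\le C\sqrt n$, $\|g\|\le C\sqrt n$, and the step sizes sum to at most $C$.*

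*Proof.* Before the update of $\mu$ we have $\Phi\le\tau$. Since $\psi(t/\sqrt{1-\theta})\le C(1+\psi(t))$, we have $\Phi\le Cn$ after it.

At an inner iteration, $\|g\|^2\ge c_1\Phi/2>c_1\tau/2$. As $G=o(\sqrt n)$, it follows that $\|\xi\|\le\|g\|/4$. Taylor's formula and (4.3) give
$$\Phi(v^+)-\Phi(v)\le-2\alpha g^T(g-\xi)+c_0c_2\alpha\|g-\xi\|^2\le-\alpha\|g\|^2\le-\tfrac{c_1}2\alpha\Phi(v).$$
This bounds the sum of the step sizes. It also keeps $\Phi\le Cn$, which bounds $\|v\|$. The bound on $\|g\|$ then follows from Lemma 4.1. □

### 4.3. Smoothness of the trajectory

Consider the first $L$ steps of an outer iteration. Dividing $x$, $z$ and $c$ by $\sqrt\mu$, we may take $\mu=1$. Traverse the $j$-th step linearly in time $\alpha_j$. This gives a polygonal path on $[0,T]$ with $T\le C$, which we extend by constants.

**Lemma 4.3.** *Along this path, $[x]^2+[z]^2\le Cn\big(1+(L/N)^{2\beta}\big)$.*

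*Proof.* The function $f(y)=-\frac12\psi'(\max\{y,\frac14\})$ is Lipschitz. On $[0,T]$ write $\dot v=\phi+\zeta$ with $\phi(t)=f(v(t))$, and set $\phi=\zeta=0$ elsewhere.

By (4.2) and Lemma 4.2, $\|\dot v\|\le C\sqrt n$. So $\phi$ has size and Lipschitz constant at most $C\sqrt n$ on $[0,T]$. Lemma 3.1, with a single interval, gives $|\phi|_\beta^2\le Cn$.

On a step that starts at $v$,
$$\zeta(t)=\big(\dot v(t)-g\big)+\big(g-f(v)\big)+\big(f(v)-f(v(t))\big).$$
The first term has norm at most $CG$ by (4.2), and so does the second by Lemma 4.1. The third has norm at most $C\alpha\sqrt n\le CG$.

By (4.2), the Lipschitz constant of $\zeta$ on the step is at most $CG/\alpha+C\sqrt n\le CG/\alpha$. Lemma 3.1 gives $|\zeta|_\beta^2\le CG^2L^{2\beta}=Cn(L/N)^{2\beta}$. Now apply Lemma 3.4 with $\sigma=v$. □

## 5. Iteration bound

**Theorem 5.1.** *Fix a kernel satisfying (2.2), together with $\kappa>1$, $\theta$, $\tau_0$ and $\gamma\in\big(E(q,\kappa),\frac{q+1}{2q}\big)$. For all large $n$, all $\varepsilon\in(0,1]$ and every problem (P) with condition number at most $\kappa$, the algorithm with the $1$-damped step (4.1) stops after $O(n^\gamma\log\frac n\varepsilon)$ inner iterations.*

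*Proof.* There are $O(\log\frac n\varepsilon)$ outer iterations, so it suffices to show that $L\le CN$ in Section 4.3.

During a step, $x_i$, $z_i$ and $v_i$ change by at most a quarter of their values. So the logarithmic derivatives of $x_i$ and $z_i$ are within constant factors of $(g_i+h_i)/v_i$ and $(g_i-h_i)/v_i$. At every time, one of $x_i(t),z_i(t)$ is at least $v_i(t)$. Consequently
$$v_i^2\Big|\frac{h_i}{v_i}\Big|^{2+2\beta}\le C\Big(x_i^2\Big|\frac{\dot x_i}{x_i}\Big|^{2+2\beta}+z_i^2\Big|\frac{\dot z_i}{z_i}\Big|^{2+2\beta}+g_i^2\Big|\frac{g_i}{v_i}\Big|^{2\beta}\Big).$$
Here $v,g,h$ refer to the start of the step.

We have $|g_i/v_i|\le C$ if $v_i>\frac14$, and $|g_i/v_i|\le CN$ otherwise. By Lemmas 4.1 and 4.2, the last terms therefore sum over $i$ to at most $C(n+G^2N^{2\beta})=2Cn$. Moreover, $1+\beta<\frac32$ and $v\ge\nu e$ imply
$$H^{1+\beta}\le\nu^{\beta-1}\sum_iv_i^2|h_i/v_i|^{2+2\beta}.$$
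Integrate over time and use Lemmas 3.2 and 4.3. Since $\nu^{\beta-1}n=(GN)^{1+\beta}$, we obtain
$$\sum_{j\le L}\alpha_jH_j^{1+\beta}\le C(GN)^{1+\beta}\big(1+(L/N)^{2\beta}\big).$$
By (4.1), Hölder's inequality and $T\le C$,
$$c_0L=\sum_{j\le L}\alpha_j\Big(N+\frac{H_j}G\Big)\le CN\Big(1+(L/N)^{\frac{2\beta}{1+\beta}}\Big).$$
As $2\beta<1+\beta$, this forces $L\le CN$. □

## 6. A family of hard problems

Now fix $0<\gamma<E(q,\kappa)$. Choose $\beta\in(\beta_\kappa,\frac12)$ and an integer $J\ge2$ such that
$$\gamma\Big(\frac q{q+1}+\beta+\frac7J\Big)<\frac12.$$
Put $\delta=\frac12-\beta$, $N=n^\gamma$ and $\nu=N^{-1/(q+1)}$. Let $k=4b$ be the least power of two with $(k/4)^J>N$. Then $k\le8N^{1/J}$, and for large $n$,
$$k^7\nu N^{1+\beta}\le\sqrt n.\tag{6.1}$$

We first build a nonsymmetric system $z=Mx+c$, and then turn it into a problem (P). The system consists of $J$ blocks in series. Each block converts one sweep of its input into about $k$ sweeps of its output, with an amplitude smaller by a factor of order $k^{1+\beta}$.

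### 6.1. A Cauchy matrix

Let $P$ be the $k\times k$ matrix with entries $P_{il}=\dfrac{\sin\pi\delta}{\pi(l-i+\delta)}$.

**Lemma 6.1.**

*(i) $P$ has positive principal minors, and its Cayley transform has norm at most $\rho_0=\tan\frac{\pi\delta}2<\rho_\kappa$.*

*(ii) For each $S\subseteq\{1,\dots,k\}$ there are $X^S,Z^S\ge0$, supported on $S$ and on its complement respectively, with*
$$PX^S+Z^S=e,\qquad X^S+Z^S\ge e/k,\qquad Z^S\le ke.$$

*(iii) Suppose that two nonnegative solutions of $z=Px+c-de$ have the same weights and have parameters $d<d'$. Then every component of $x-z$ is larger for the second, by at least $(d'-d)/k$.*

*Proof.* (i) We have $(-1)^{l-i}P_{il}=\frac1{2\pi}\int_{-\pi}^\pi\exp(\mathrm i\delta t)\exp(\mathrm i(l-i)t)\,dt$. So $P$ is unitarily equivalent to a compression of multiplication by $\exp(\mathrm i\delta t)$. Hence $\|Px\|\le\|x\|$ and $x^TPx\ge\cos(\pi\delta)\|x\|^2$, and the principal minors are positive. It follows that $2x^TPx\ge\cos(\pi\delta)(\|x\|^2+\|Px\|^2)$. This is equivalent to $\|(I-P)x\|\le\rho_0\|(I+P)x\|$.

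(ii) Expand $\prod_{l\in S}\frac{y-l+\delta}{y-l}$ in partial fractions and evaluate at $y=i-\delta$. This gives $PX^S+Z^S=e$ with
$$X_i^S=\frac{\pi\delta}{\sin\pi\delta}\prod_{l\in S\setminus\{i\}}\Big(1+\frac\delta{i-l}\Big)\quad(i\in S),\qquad Z_i^S=\prod_{l\in S}\frac{i-l}{i-l-\delta}\quad(i\notin S).\tag{6.2}$$
With $r=|i-l|$, a factor lies in $[1,\frac{r+1}r]$ if $l<i$, and in $[\frac r{r+1},1]$ if $l>i$. So each product lies in $[1/k,k]$.

(iii) The differences $X,Z$ of the two solutions satisfy $X_iZ_i\le0$. Put $Y=X-Z$. Then $X=\Lambda Y$ for a diagonal matrix $\Lambda$ with entries in $[0,1]$, and
$$(P\Lambda+I-\Lambda)Y=(d'-d)e.$$
In Cramer's rule, the numerator and the denominator are affine in each entry of $\Lambda$. When all entries are $0$ or $1$, the denominator is a positive principal minor of $P$. So $Y$ is a convex combination of the vectors $(d'-d)(X^S+Z^S)$, and (ii) applies. □

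### 6.2. Construction of the problem

Put $\eta=(\rho_\kappa-\rho_0)/4$. A *block* has a scalar input $y$ and an input interval $[y^-,y^-+A]$. Define
$$d=\eta(y-y^-)/\sqrt k,\qquad\ell=\eta Ak^{-3/2}.$$
As $y$ ranges over the input interval, $d$ ranges over $[0,k\ell]$.

**First layer.** Write $X^j,Z^j$ for the vectors (6.2) with $S=\{1,\dots,j\}$. The layer consists of $k$ pairs with
$$z=Px+\ell\sum_{j=1}^kZ^j-de.$$
Let $r_j(d)=\min\{\ell,(d-(j-1)\ell)_+\}$. For $d\in[0,k\ell]$, the solution with zero weights is
$$\bar x(d)=\sum_jr_j(d)X^j,\qquad\bar z(d)=\sum_j(\ell-r_j(d))Z^j.$$
Indeed, this pair is feasible because $\sum_jr_j=d$. It is complementary because $\bar x_i>0$ forces $r_j=\ell$ for all $j<i$.

By (6.2), $X_i^j=\lambda_ia_{j-i}$ for $i\le j$. Here $\lambda_i\ge i^\delta/C$ does not depend on $j$, and $\sum_ma_mt^m=(1-t)^{\delta-1}$. So $r_j$ is recovered from the numbers $\bar x_i/\lambda_i$, $i\ge j$, by convolution with the coefficients of $(1-t)^{1-\delta}$. The absolute values of these coefficients sum to $2$.

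Consider the functions
$$\phi_l=r_{2b+2l-1}-r_{2b+2l},\qquad l=1,\dots,b.$$
They are tents of height $\ell$ with nonoverlapping supports. By the previous paragraph, the vector $\phi(d)$ is the image of $\bar x(d)$ under a fixed linear map of norm at most $Ck^{-\delta}$.

**Second layer.** Stack a Hadamard matrix of order $b$ on its negative, and divide by $\sqrt{2b}$. The resulting $2b\times b$ matrix $U$ has orthonormal columns. Each column has $b$ entries equal to $1/\sqrt{2b}$ and $b$ entries equal to $-1/\sqrt{2b}$.

There are therefore a constant $c_4>0$ and a matrix $R$ with $\|R\|\le1$ and $R\bar x(d)=c_4k^\delta U\phi(d)$. The layer consists of $2b$ pairs, and it defines the output $y'$ of the block:
$$z'=x'-\eta Rx,\qquad y'=e^Tx'/\sqrt{2b}.$$
Put $B=\eta c_4k^\delta\ell$. With zero weights in both layers, $x'=(\eta R\bar x)_+$, and the output is
$$\bar y'(d)=\frac B{2\ell}\sum_l\phi_l(d).$$
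It rises from $0$ to $B/2$ and returns, $b$ times. The output interval of the block is $[B/8,3B/8]$, whose length is $\frac14\eta^2c_4k^{-1-\beta}A$.

**Assembly.** Let $n$ be even and $n'=\frac n2-6bJ$, so that $n'/n\to\frac12$. Take $n'$ *driver* pairs with $z_i=x_i$, and let $y_1$ be the sum of their $x_i$ divided by $\sqrt{n'}$. Put $\sigma_*=\frac12(1+\sqrt{1-\theta})$.

The first block has input $y_1$ and input interval $[\sigma_*\sqrt{n'},\sqrt{n'}]$. For $1\le j\le J$, let $y_{j+1}$ be the output of block $j$. For $j<J$, block $j+1$ takes $y_{j+1}$ as its input, and the output interval of block $j$ as its input interval. The length $A_j$ of the interval attached to $y_j$ satisfies
$$A_j\ge C^{-1}\sqrt n\,k^{-(j-1)(1+\beta)}.\tag{6.3}$$
This defines a system $z=Mx+c$ of dimension $n/2$.

**Lemma 6.2.** *There is a problem (P) of dimension $n$ and condition number at most $\kappa$ with the following property. Its iterates from the $1$-center are the pairs $((x,z),(z,x))$. Here $(x,z)$ are the iterates of the system $z=Mx+c$ from its $1$-center, computed by (2.3) with $M$ in place of $Q$ and with the same values of $\mu$ and $\alpha$.*

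*Proof.* Write $M=M_0+M_1$. The matrix $M_0$ is block diagonal, with blocks $I$ and $P$. The matrix $M_1$ is block subdiagonal, with $\|M_1\|\le\eta\le\frac14$. Since $\|(I+M)x\|\ge\|x\|/2$,
$$\|(I-M)x\|\le\rho_0\|(I+M)x\|+2\eta\|x\|\le\rho_\kappa\|(I+M)x\|.$$
So the Cayley transform $W$ of $M$ has norm at most $\rho_\kappa$. The matrix
$$\tilde W=\frac12\begin{pmatrix}W+W^T&W-W^T\\W^T-W&-W-W^T\end{pmatrix}$$
is symmetric. It maps $(s,s)$ to $(Ws,-Ws)$ and $(s,-s)$ to $(W^Ts,W^Ts)$, so $\|\tilde W\|\le\rho_\kappa$.

Let $Q$ be the Cayley transform of $\tilde W$. Its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Choose the cost vector so that the constant term in (2.1) is $(u^0,-u^0)$. Then $((x,z),(z,x))$ is feasible whenever $z=Mx+c$. The equation $xz=e$ and the second equation of (2.3) are symmetric in $x$ and $z$. The claim follows from the uniqueness of the center and of the direction. □

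### 6.3. Complexity of the algorithm on these problems

Fix $K\ge1$. Consider at most $N$ $K$-damped steps on the system $z=Mx+c$, starting at its $1$-center. Each step may use any $\mu\in(0,1-\theta]$. We traverse each step linearly in time $\alpha$.

We work with $\sigma=\sqrt{xz}$, and in this subsection $g$ and $h$ denote the earlier vectors multiplied by $\sqrt\mu$. Then (2.4) holds with $\sigma$ in place of $v$. Moreover,
$$|g_i|\le C(\sigma_i+\sigma_i^{-q}),\qquad\alpha g_i\le K\sigma_i/2,\qquad g_i\le0\ \text{ if }\sigma_i\ge1.$$
In particular $\sigma\le(1+K)e$ throughout, and no step multiplies a weight by more than $1+K$ at any of its points.

All drivers have a common value $\sigma_0$, which moves at the rate $-\frac{\sqrt\mu}2\psi'(\sigma_0/\sqrt\mu)$. While $\sigma_0\ge\sigma_*$, this rate is at most $-\frac{c_1}2(\sigma_*-\sqrt{1-\theta})<0$.

**Suppose that $\sigma_0$ reaches $\sigma_*$.** Stop the trajectory at that moment. The shortened last step is still $K$-damped, and the step sizes sum to at most $C$. We will derive a contradiction.

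Call a component *active* in a step if $\sigma_i\ge\nu$ at the start of the step. Its *motion* in that step is $\alpha(|g_i|+|h_i|)$ if it is active, and $0$ otherwise.

**Lemma 6.3.** *The total motion of each component is at most $C\nu N$.*

*Proof.* In active steps $|g_i|\le C\nu^{-q}=C\nu N$, which bounds the sum of $\alpha|g_i|$. By (2.4), in active steps,
$$\alpha^2h_i^2=(\sigma_i+\alpha g_i)^2-(\sigma_i^+)^2\le\sigma_i^2-(\sigma_i^+)^2+C\alpha\nu^{1-q}.$$
An inactive step increases $\sigma_i^2$ by at most $(1+K)^2\nu^2$. Telescoping gives
$$\sum_{\text{active}}\alpha^2h_i^2\le1+(1+K)^2\nu^2N+C\nu^{1-q}\le C\nu^2N,$$
because $1\le\nu^{1-q}=\nu^2N$. Apply the Cauchy–Schwarz inequality to the at most $N$ terms. □

A *sweep* of $y_j$ is a time interval on which $y_j$ passes from one end of its interval to the other, staying strictly inside in between. Since $y_j$ is affine on each step, a step overlaps at most one sweep of $y_j$.

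For block $j$, put $\omega=k^{-4}\ell$. By (6.1) and (6.3), $\omega\ge(1+K)\nu$ for large $n$. Call a sweep of $y_j$ *quiet* if the total motion of the components of block $j$, over the steps that overlap the sweep, is at most $\omega$.

**Lemma 6.4.** *For large $n$, each quiet sweep of $y_j$ contains at least $k/2$ sweeps of $y_{j+1}$.*

*Proof.* We show that all weights in the block are small, so that the output is close to $\bar y'$.

*Large weights are nearly frozen.* Throughout an inactive step, $\sigma_i\le\omega$. Consider an active step with motion $m$ and initial weight $\sigma_i$. By (2.4), the weight stays within $m$ of $\sigma_i$, and the relative changes of $x_i$ and $z_i$ are at most $m/\sigma_i$.

Suppose that $\sigma_i(t)\ge8\omega$ at some time $t$ of the sweep. Passing to neighboring steps one at a time, we see that all overlapping steps are active and that $\sigma_i$ stays within $2\omega$ of $\sigma_i(t)$. Summing the relative changes gives, for every $t'$ in the sweep,
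$$|x_i(t')-x_i(t)|+|z_i(t')-z_i(t)|\le C\omega\,\frac{x_i(t)+z_i(t)}{\sigma_i(t)}.\tag{6.4}$$
Whether or not such a time exists, each weight varies by at most $8\omega$ during the sweep.

*First layer.* Let $t$ and $t'$ be the ends of the sweep, with $d(t)=0$ and $d(t')=k\ell$. Choose $i$ in the first layer with the largest weight $\sigma_i(t)$.

By Lemmas 6.1(iii) and 2.1, $x_i-z_i$ changes between $t$ and $t'$ by at least $\ell-C\sqrt k\,\omega$. Also $\bar x(0)=0$ and $\bar z(0)\le k^2\ell e$, so Lemma 2.1 gives
$$x_i(t)+z_i(t)\le k^2\ell+C\sqrt k\,\sigma_i(t).$$
If $\sigma_i(t)\ge8\omega$, then (6.4) yields
$$\ell-C\sqrt k\,\omega\le C\omega\big(k^2\ell/\sigma_i(t)+\sqrt k\big),$$
and so $\sigma_i(t)\le Ck^2\omega$. In either case, all weights of the layer are at most $Ck^2\omega$ throughout the sweep. By Lemma 2.1,
$$\|x-\bar x(d)\|\le Ck^{5/2}\omega=Ck^{-3/2}\ell.\tag{6.5}$$

*Second layer.* Put $D=B/\sqrt{2b}\ge C^{-1}k^{-1/2}\ell$. The modulus of each component of $\eta R\bar x(d)$ ranges over exactly $[0,D]$. By (6.5), $x_i'-z_i'$ stays within $D/4$ of that component.

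So at any time $t$ we have $x_i'+z_i'\le2D+2\sigma_i$. Also, at some other time of the sweep, $x_i'-z_i'$ differs from its value at $t$ by at least $D/4$. If $\sigma_i(t)\ge8\omega$, then (6.4) gives $D/4\le C\omega(D/\sigma_i(t)+1)$. Hence all weights of this layer are at most $C\omega$.

*Output.* We have $|x_i'-(\eta Rx)_{i,+}|\le\sigma_i$, where the subscript $+$ denotes the positive part. With (6.5), this gives
$$|y'-\bar y'(d)|\le Ck^{-3/2}\ell<B/8.$$
During the sweep, $d$ visits the feet and peaks of all $b$ tents in order. So $y'$ crosses $[B/8,3B/8]$ at least $2b=k/2$ times. □

**Theorem 6.5.** *Fix a kernel satisfying (2.2), together with $\kappa>1$, $\theta\in(0,1)$, $K\ge1$ and $0<\gamma<E(q,\kappa)$. For every large even $n$ there is a problem (P) with condition number at most $\kappa$ and the following property. Every sequence of at most $n^\gamma$ $K$-damped steps from the $1$-center, with barrier parameters at most $1-\theta$, ends with duality gap greater than $n/4$.*

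*Consequently, for fixed $\tau_0$, large even $n$ and $\varepsilon\le1$, the large-update algorithm needs more than $n^\gamma$ inner iterations on this problem, however its $K$-damped steps are chosen.*

*Proof.* Take the problem of Lemma 6.2, and suppose as above that $\sigma_0$ reaches $\sigma_*$. Let $m_j$ be the number of sweeps of $y_j$. We show by induction that $m_j\ge(k/4)^{j-1}$. The drivers give $m_1=1$.

By Lemma 6.3, the total motion of block $j$ is at most $Ck\nu N$. Different sweeps overlap different steps, and $\omega=\eta k^{-11/2}A_j$. So at most $Ck^{13/2}\nu N/A_j$ sweeps of $y_j$ fail to be quiet.

On the other hand, the induction hypothesis, (6.3), the bound $k^J\le CN$ and (6.1) give
$$A_jm_j\ge C^{-1}\sqrt n\,N^{-\beta}\ge C^{-1}k^7\nu N.$$
For large $n$, at least half of the sweeps are therefore quiet. Lemma 6.4 gives $m_{j+1}\ge\frac k4m_j$.

Thus $m_{J+1}\ge(k/4)^J>N$. This is impossible, since there are at most $N$ steps and each overlaps at most one sweep of $y_{J+1}$.

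Hence $\sigma_0>\sigma_*>\frac12$ throughout. The duality gap of (P) is then at least $2n'\sigma_*^2$, which exceeds $n/4$ for large $n$.

Finally, when the algorithm stops we have $\Phi\le\tau$ and $n\mu<\varepsilon$. Its duality gap is then $\mu\|v\|^2\le C\varepsilon<n/4$. □

## 7. Numerical values of the exponent

Table 1 evaluates formula (1.2). Its last column is the classical exponent $\frac{q+1}{2q}$. The rows $q=2$ and $q=3$ are the barrier degrees compared experimentally in [5].

Table 1: The optimal exponent $E(q,\kappa)$ for damped steps.

| Kernel | $\kappa\downarrow1$ | $\kappa=3$ | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|
| logarithmic, $q=1$ | 0.500 | 0.600 | 0.719 | 0.887 | 1.000 |
| $q=2$ | 0.429 | 0.500 | 0.580 | 0.685 | 0.750 |
| (1.1), $p=1$ | 0.400 | 0.462 | 0.529 | 0.615 | 0.667 |
| (1.1), $p=8$ | 0.355 | 0.402 | 0.453 | 0.514 | 0.550 |

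**Comments.** We have $E(q,\kappa)<\frac12$ exactly when $\kappa<\cot^2\frac\pi{2(q+1)}$. For $p=1$, the value used in the experiments of [5], the threshold is $3+2\sqrt2$. For each fixed $\kappa$, a sufficiently large constant $p$ gives an exponent below $\frac12$. With the logarithmic kernel, the exponent exceeds $\frac12$ for every $\kappa>1$.

## 8. Conclusion

We determined the optimal exponent of the large-update algorithm of [5], among damped steps, on nonnegatively constrained problems with bounded condition number. The barrier degree and the condition number contribute separate terms to the reciprocal of this exponent. The exponent proved in [5] is its limit as $\kappa\to\infty$.

The two bounds match up to an arbitrarily small power of $n$, for fixed $p$ and $\kappa$. We have not determined the optimal dependence on $\varepsilon$. The upper bound does not cover equality constraints. Whether undamped steps can beat $E(q,\kappa)$ is not settled here.
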